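\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}

\title{Uniform approximation of noncommutative couplings and exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when all couplings in a minimal tensor product of unital $C^*$-algebras can be approximated in norm while matching perturbed marginals. For faithful reference states, at most one of which is not a trace, this happens precisely when the factors satisfy a tensor norm condition of Archbold and Batty. Among unital $C^*$-algebras with a faithful state, this yields characterizations of exactness and of local reflexivity.
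\end{abstract}

\maketitle

\section{Introduction}

Fix $N \geq 2$ and unital $C^*$-algebras $A_1, \dotsc, A_N$, each with a faithful state $\mu_j$. Let
\[ A = A_1 \otimes \dotsb \otimes A_N, \qquad \mu = \mu_1 \otimes \dotsb \otimes \mu_N. \]
Throughout, $\otimes$ is the minimal tensor product, $\odot$ is the algebraic one, and each factor is regarded as a subalgebra of the product. We write $\hat A_j$ and $\hat\mu_j$ for the products with the $j$-th factor left out, and
\[ \pi_j = \id \otimes \hat\mu_j \colon A = A_j \otimes \hat A_j \to A_j \]
for the map which integrates out the other variables.

A \emph{marginal} is a positive element $\rho_j \in A_j$ with $\mu_j(\rho_j) = 1$, and a \emph{coupling} is a positive element $P \in A$ with $\mu(P) = 1$. The couplings with given marginals form the set
\[ \Pi(\rho_1, \dotsc, \rho_N) = \{ P \in A : P \geq 0, \ \pi_j P = \rho_j \text{ for } j = 1, \dotsc, N \}. \]
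If $A_j = C(X_j)$ and $\mu_j$ is a measure of full support, these are the continuous couplings of Bindini and Rajala \cite{BR}, and the norm of $A$ is the uniform norm. For matrix algebras with their traces, couplings are density matrices and the $\pi_j$ are partial traces, up to normalization.

We call a coupling $P$ \emph{stable} if for every $\eps > 0$ there is $\sigma > 0$ such that, for all marginals $\rho_1, \dotsc, \rho_N$,
\[ \max_j \norm{\rho_j - \pi_j P} < \sigma \implies \norm{P - P'} < \eps \ \text{ for some } P' \in \Pi(\rho_1, \dotsc, \rho_N). \]
We call $P$ \emph{$j$-stable} if the same holds when only the $j$-th marginal of the coupling $P'$ is prescribed.

Stability matters for variational problems of the form $\inf \{F(P) : P \in \Pi(\rho_1, \dotsc, \rho_N)\}$, such as regularized multi-marginal transport and its quantum version (cf.\ \cite{BR, FGP}). Indeed, the infimum is upper semicontinuous in the marginals for every norm-continuous $F$ if and only if every coupling is stable, as one sees by testing with $F = \norm{\,\cdot - P}$. The approximation problem originates in a question of Lieb \cite{Lieb} on the map from wave functions to densities. Bindini and De Pascale \cite{BDP} solved it for non-negative symmetric wave functions in the $L^2$ and $H^1$ norms. Bindini and Rajala \cite{BR} then proved that every continuous coupling on a product of compact metric spaces is stable. For density matrices, related truncation problems have been studied in the trace norm (cf.\ \cite{DR, DF}, and \cite{Collins} for their failure with overlapping marginals). Here we ask for which algebras the theorem of \cite{BR} is true in the operator norm.

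The proof in \cite{BR} rests on the fact that a continuous coupling is small wherever one of its marginals is small. This is obtained by integrating over a ball. For general $C^*$-algebras the fact is false, and its validity turns out to be a question about tensor norms. Given unital $C^*$-algebras $D$ and $B$, identify $D^{**}$ with the weak$^*$ closure of $D$ in $(D \otimes B)^{**}$, where it commutes with $B$. We say that the ordered pair $(D,B)$ satisfies \eqref{eq:AB} if
\begin{equation} \label{eq:AB} \tag{AB}
\Big\lVert \sum_{i=1}^k x_i b_i \Big\rVert_{(D \otimes B)^{**}} = \Big\lVert \sum_{i=1}^k x_i \otimes b_i \Big\rVert_{D^{**} \otimes B} \qquad \text{for all } k \text{ and all } x_i \in D^{**},\ b_i \in B.
\end{equation}
This is the version for a single pair of the properties $C'$ and $C''$, which come from the work of Archbold and Batty \cite{AB} and of Effros and Haagerup \cite{EH}. It answers our question.

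\begin{thm} \label{thm:main}
Suppose that at most one of the faithful states $\mu_1, \dotsc, \mu_N$ is not a trace. Then the following are equivalent:
\begin{enumerate}[(i)]
\item every coupling is stable;
\item the pair $(A_j, \hat A_j)$ satisfies \eqref{eq:AB} for every $j = 1, \dotsc, N$.
\end{enumerate}
In particular, every coupling is stable if, in addition, at most one of the algebras $A_j$ is not exact.
\end{thm}

Recall that $B$ is \emph{exact} if tensoring with $B$ preserves short exact sequences. It is \emph{locally reflexive} if $(B \otimes E)^{**} = B^{**} \otimes E$ isometrically for every finite-dimensional operator space $E$. Commutative algebras, the algebras of quantum spin systems, noncommutative tori and the reduced algebras of free groups are all exact. Conversely, both properties can be read off from couplings with one fixed algebra. Let $\M = \prod_{n \geq 1} M_n$, with the faithful trace $\sum_n 2^{-n} \tr_n$, where $\tr_n$ is the normalized trace of $M_n$.

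\begin{thm} \label{thm:exact}
Let $N = 2$. Let $A_1$ be either $\M$ or a factor of type $\mathrm{II}_1$, with its trace, and let $A_2 = B$ be any unital $C^*$-algebra with a faithful state. Then
\begin{enumerate}[(a)]
\item $B$ is exact $\iff$ every coupling is stable $\iff$ every coupling is $1$-stable;
\item $B$ is locally reflexive $\iff$ every coupling is $2$-stable.
\end{enumerate}
\end{thm}

For instance, taking $B = C^*_r(\Gamma)$, the approximation theorem of \cite{BR} holds in $\M \otimes C^*_r(\Gamma)$ if and only if the discrete group $\Gamma$ is exact.

Exactness has been characterized before by slice maps \cite{K83}, by the continuity of tensor products of bundles \cite{KW} and, for a class of algebras, by the openness of a map on the primitive ideal space \cite{McC}. These criteria are formulated through two-sided ideals, whereas the test algebra in Theorem~\ref{thm:exact} may be simple. The passage from \eqref{eq:AB} to slice map properties is a standard argument going back to \cite{AB}, and the fact that exact algebras satisfy \eqref{eq:AB} on both sides is a deep theorem of Kirchberg \cite{K95}, which we quote. Our main step goes in the opposite direction: from any failure of \eqref{eq:AB} we build an unstable coupling in the same algebra. The tool is a relative form of the noncommutative Lusin theorem \cite{Saito}. It also shows that \eqref{eq:AB} is equivalent to the slice map property for closed left ideals (Corollary~\ref{cor:slice}).

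Section~\ref{section:main} contains the proofs, together with a criterion for the stability of an individual coupling and, for traces, an explicit bound on $\norm{P - P'}$. In Section~\ref{section:remarks} we establish three complements.
\begin{enumerate}[A.]
\item Any two $\mathrm{II}_1$ factors carry an explicit unstable coupling.
\item With two non-tracial states Theorem~\ref{thm:main} is false, even for nuclear algebras.
\item For matrix-valued Lipschitz couplings on noncommutative tori, a marginal error $\eps^{d+2}$ can be corrected at cost $O(\eps)$, where $d$ is the total dimension of the other factors. The exponent is optimal already for $2 \times 2$ matrices on ordinary tori.
\end{enumerate}
We do not have a characterization of stability when two or more of the states are not traces.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:exact}} \label{section:main}

Each $\pi_j$ is a unital positive contraction, with $\mu_j \circ \pi_j = \mu$ and $\pi_j(xQy) = x (\pi_j Q) y$ for $x, y \in A_j$. In particular $1 \leq \norm{\pi_j P} \leq \norm{P}$ for every coupling $P$.

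If $\nu$ is a faithful state on $B$, then $\id \otimes \nu$ is faithful on $D \otimes B$ for every $D$. Indeed, let $Q \geq 0$ and $(\id \otimes \nu) Q = 0$. For every state $f$ on $D$, the positive element $(f \otimes \id) Q$ is annihilated by $\nu$, hence it is zero. Product functionals separate the points of $D \otimes B$, so $Q = 0$. It follows that $\hat\mu_j$, $\mu$ and $\pi_j$ are faithful.

For a coupling $P$, we measure the size of $P$ where its $j$-th marginal is small by
\begin{equation} \label{eq:omega}
\omega_j(s) = \norm{s (s + \pi_j P)^{-1} P}, \qquad s > 0.
\end{equation}
When $j$ is fixed we abbreviate $a = \pi_j P$ and $R_s = s(s+a)^{-1}$. Since $\omega_j(s)^2 = \norm{P R_s^2 P}$, the function $\omega_j$ is non-decreasing. We denote its limit at zero by $\omega_j(0)$.

We first find out when $\omega_j(0) = 0$. Let $D$ and $B$ be unital $C^*$-algebras, let $W = (D \otimes B)^{**}$, and let $\cC \subseteq W$ be the $C^*$-algebra generated by $D^{**}$ and $B$. Represent $D^{**}$ normally and faithfully on $H$, and $B$ faithfully on $H'$. The representation of $D \otimes B$ on $H \otimes H'$ extends normally to $W$, and the extension restricts to a $*$-homomorphism
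\[ \Lambda \colon \cC \to D^{**} \otimes B, \qquad \Lambda(xb) = x \otimes b. \]
It is the identity on $D \otimes B$. The pair $(D,B)$ satisfies \eqref{eq:AB} if and only if $\Lambda$ is injective.

The next lemma follows the scheme of the noncommutative Egorov and Lusin theorems \cite{Saito}. The essential point is that the projection belongs to $D^{**}$, and not just to $W$.

\begin{lemma} \label{lemma:lusin}
Let $z \in \cC$, let $\varphi$ be a normal state on $W$ and let $\eps > 0$. There exist $y \in D \otimes B$ and a projection $q \in D^{**}$ such that
\[ \varphi(1 - q) \leq \eps \qquad \text{and} \qquad zq = yq. \]
\end{lemma}

\begin{proof}
We claim that for every $w \in \cC$, every projection $p \in D^{**}$ and every $\delta > 0$ there are $y \in D \otimes B$ and a projection $p' \leq p$ in $D^{**}$ with
\begin{equation} \label{eq:step}
\norm{y} \leq \norm{w}, \qquad \varphi(p - p') \leq \delta, \qquad \norm{(w - y) p'} \leq \delta.
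\end{equation}
By norm approximation we may assume that $w = \sum_{i=1}^k x_i b_i$, with $x_i \in D^{**}$ and with $b_1, \dotsc, b_k \in B$ linearly independent. Let $Y = D \odot \operatorname{span}\{b_i\} \subseteq D \otimes B$. The element $w$ lies in the weak$^*$ closure of $Y$ in $W$, which is isometrically $Y^{**}$. By Goldstine's theorem, $w$ is the weak$^*$ limit of a net $\sum_i a_{i,\lambda} b_i$ whose coefficients belong to the convex set
\[ \mathcal S = \Big\{ (a_1, \dotsc, a_k) \in D^k : \Big\lVert \sum_i a_i b_i \Big\rVert \leq \norm{w} \Big\}. \]
Choose $\beta_i \in B^*$ with $\beta_i(b_l) = \delta_{il}$. For $f \in D^*$, the normal extension of $f \otimes \beta_i$ takes the value $f(x_i)$ at $w$. Hence $a_{i,\lambda} \to x_i$ weak$^*$ for each $i$.

Since $\mathcal S$ is convex, $(x_1, \dotsc, x_k)$ is also in its $\sigma$-strong closure in $(D^{**})^k$. Setting $\gamma = \delta / \sum_i \norm{b_i}$, we can therefore find $(a_1, \dotsc, a_k) \in \mathcal S$ such that
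\[ h = \sum_i p (x_i - a_i)^* (x_i - a_i) p \qquad \text{satisfies} \qquad \varphi(h) \leq \delta \gamma^2. \]
Let $e \in D^{**}$ be the spectral projection of $h$ for $(\gamma^2, \infty)$. Then $e \leq p$ and $\varphi(e) \leq \gamma^{-2} \varphi(h) \leq \delta$. For $p' = p - e$ we have $\norm{(x_i - a_i) p'}^2 \leq \norm{p' h p'} \leq \gamma^2$. Thus $y = \sum_i a_i b_i$ satisfies \eqref{eq:step}.

We now iterate, starting from $w_0 = z$ and $p_0 = 1$. Apply the claim to $w_n$, $p_n$ and $\delta = 2^{-n-1}\eps$ to get $y_n$ and $p_{n+1}$, and put
\[ w_{n+1} = (w_n - y_n) p_{n+1} \in \cC. \]
Since $\norm{y_{n+1}} \leq \norm{w_{n+1}} \leq 2^{-n-1} \eps$, the series $y = \sum_n y_n$ converges in $D \otimes B$. The projection $q = \inf_n p_n \in D^{**}$ satisfies $\varphi(1 - q) \leq \eps$, and
\[ (z - y_0 - \dotsb - y_n) q = w_{n+1} q \to 0. \qedhere \]
\end{proof}

\begin{remark} \label{remark:witness}
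If $(D,B)$ does not satisfy \eqref{eq:AB}, there are $y \in D \otimes B$ and a projection $q \in D^{**}$ with
\begin{equation} \label{eq:witness}
yq \neq 0 \ \text{ in } W, \qquad y (q \otimes 1) = 0 \ \text{ in } D^{**} \otimes B.
\end{equation}
To see this, take $0 \neq z \in \ker \Lambda$ and a normal state $\varphi$ with $\varphi(z^*z) > 0$, and apply Lemma~\ref{lemma:lusin}. For small $\eps$,
\[ \varphi(q z^* z q)^{1/2} \geq \varphi(z^* z)^{1/2} - \norm{z} \sqrt{\eps} > 0. \]
Hence $yq = zq \neq 0$, while $y(q \otimes 1) = \Lambda(yq) = \Lambda(z)\Lambda(q) = 0$.
\end{remark}

The following result takes the place of the pointwise estimate in \cite{BR}. It needs no assumption on the states other than faithfulness.

\begin{thm} \label{thm:small}
The pair $(A_j, \hat A_j)$ satisfies \eqref{eq:AB} if and only if $\omega_j(0) = 0$ for every coupling.
\end{thm}

\begin{proof}
We use the notation above with $D = A_j$ and $B = \hat A_j$.

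Suppose that $\Lambda$ is injective. Let $P$ be a coupling and let $q \in D^{**}$ be the kernel projection of $a = \pi_j P$. The positive element $\Lambda(qPq)$ satisfies
\[ (\id \otimes \hat\mu_j) \Lambda(qPq) = qaq = 0, \]
so it vanishes by faithfulness. Hence $qPq = 0$, that is, $qP = 0$. As $s \searrow 0$, the elements $R_s^2$ decrease to $q$ in $D^{**}$. Thus $\varphi(P R_s^2 P) \searrow \varphi(PqP) = 0$ for every state $\varphi$ of $A$. By Dini's theorem the convergence is uniform on the weak$^*$ compact state space, which means that $\omega_j(s) \to 0$.

Suppose now that \eqref{eq:AB} fails, and take $y$ and $q$ as in \eqref{eq:witness}. After scaling $y$, the element $P = y^* y$ is a coupling. Its marginal $a = \pi_j P$ satisfies
\[ aq = (\id \otimes \hat\mu_j) \big( y^* y (q \otimes 1) \big) = 0, \]
so that $q R_s = q$ for every $s > 0$. Computing in $W$,
\[ \omega_j(s) \geq \norm{q R_s P q} = \norm{qPq} = \norm{yq}^2 > 0. \qedhere \]
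\end{proof}

We turn to the construction of the approximating coupling. In \cite{BR} the marginal $a$ is first lowered to $(a - s)_+$. For operators, the inequalities $a - s \leq \rho$ and $0 \leq \rho$ do not imply $(a-s)_+ \leq \rho$. We truncate instead with a function of the target, as Datta and Renner \cite{DR} do in the trace norm.

\begin{lemma} \label{lemma:cut}
Let $P$ be a coupling, $s > 0$, and $\rho \in A_j$ a marginal with $\norm{\rho - \pi_j P} \leq s$. Then $g = \rho^{1/2} (s + \rho)^{-1/2}$ satisfies $0 \leq g \leq 1$ and
\begin{enumerate}[(a)]
\item $g b g \leq \rho$ for every self-adjoint $b \in A_j$ with $b \leq \rho + s$, in particular for $b = \pi_j P$;
\item $\norm{gPg - P} \leq 4 \omega_j(s)$;
\item if $\mu_j$ is a trace, then $\pi_k(gQg) \leq \pi_k Q$ for every $k \neq j$ and every positive $Q \in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $g(\rho + s)g = \rho$.

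For (b), note that $0 \leq 1 - g \leq 1 - g^2 = s(s+\rho)^{-1}$, and that these elements commute. Moreover
\[ (s + \rho)^{-1}(s + a) = 1 + (s + \rho)^{-1}(a - \rho) \]
has norm at most $2$. Therefore
\[ \norm{(1-g)P} \leq \norm{s(s+\rho)^{-1} P} \leq 2 \norm{R_s P} = 2\omega_j(s). \]
We conclude by writing $P - gPg = (1-g)P + gP(1-g)$.

For (c), let $h = (1 - g^2)^{1/2}$. The trace property gives $\mu_j(x) = \mu_j(gxg) + \mu_j(hxh)$ for $x \in A_j$. Hence $\pi_k Q = \pi_k(gQg) + \pi_k(hQh)$.
\end{proof}

This already settles the case of one prescribed marginal.

\begin{thm} \label{thm:one-marginal}
For arbitrary faithful states, a coupling $P$ is $j$-stable if and only if $\omega_j(0) = 0$.
\end{thm}

\begin{proof}
Let $\rho$, $s$ and $g$ be as in Lemma~\ref{lemma:cut}. The element $\rho - gag = g(\rho + s - a)g$ is positive and has norm at most $2s$. Thus $P' = gPg + (\rho - gag)$ is a coupling with $\pi_j P' = \rho$ and
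\[ \norm{P - P'} \leq 4\omega_j(s) + 2s. \]
So $P$ is $j$-stable if $\omega_j(0) = 0$.

Conversely, let $P$ be $j$-stable and $\eps > 0$. The marginals $\rho^t = (a - t)_+ / \mu_j((a-t)_+)$ converge to $a$ as $t \searrow 0$. Hence for some $t \in (0,1)$ there is a coupling $P'$ with $\pi_j P' = \rho^t$ and $\norm{P - P'} < \eps$. Let $\chi \colon [0,\infty) \to [0,1]$ be continuous, equal to $1$ on $[0, t/2]$ and to $0$ on $[t, \infty)$. Then
\[ \pi_j \big( \chi(a) P' \chi(a) \big) = \chi(a) \rho^t \chi(a) = 0, \]
and faithfulness gives $\chi(a) P' = 0$. Consequently $\norm{\chi(a) P} < \eps$, and
\[ \omega_j(s) \leq \norm{\chi(a) P} + \norm{R_s (1 - \chi(a))} \norm{P} \leq \eps + \frac{2s}{t} \norm{P}. \]
Letting $s \to 0$ and then $\eps \to 0$ we obtain $\omega_j(0) = 0$.
\end{proof}

To match all the marginals, we restore the missing mass by means of a product, as in \cite{BDP, BR}. From now on $K = 2(2 + \norm{P})^N$.

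\begin{lemma} \label{lemma:fill}
Let $P$ be a coupling, $\eta > 0$, and $\rho_1, \dotsc, \rho_N$ marginals with $\norm{\rho_j - \pi_j P} \leq \min(\eta, 1)$. Suppose that there is $Q \geq 0$ with $\norm{Q - P} \leq \eta$ and $\pi_j Q \leq \rho_j$ for all $j$. Then $\norm{P - P'} \leq K\eta$ for some $P' \in \Pi(\rho_1, \dotsc, \rho_N)$.
\end{lemma}

\begin{proof}
If $\eta \geq 1$, take $P' = \rho_1 \otimes \dotsb \otimes \rho_N$. Otherwise let $r_j = \rho_j - (1 - \eta)\pi_j Q \geq 0$. Since $\mu(Q) \leq 1$, these elements have the common mass
\[ m = \mu_j(r_j) = 1 - (1-\eta)\mu(Q) \geq \eta. \]
We have $\norm{P - (1-\eta)Q} \leq \eta(1 + \norm{P})$, and therefore $\norm{r_j} \leq \eta(2 + \norm{P})$. The element
\[ P' = (1 - \eta) Q + m^{1-N} r_1 \otimes \dotsb \otimes r_N \]
belongs to $\Pi(\rho_1, \dotsc, \rho_N)$, and $\norm{P - P'} \leq \eta(1 + \norm{P}) + \eta(2 + \norm{P})^N \leq K\eta$.
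\end{proof}

\begin{thm} \label{thm:multi-marginal}
Let $P$ be a coupling.
\begin{enumerate}[(a)]
\item Suppose that all the $\mu_j$ are traces. If $0 < s_j \leq 1$ and $\rho_j$ are marginals with $\norm{\rho_j - \pi_j P} \leq s_j$, there is $P' \in \Pi(\rho_1, \dotsc, \rho_N)$ with
\[ \norm{P - P'} \leq 4K \sum_{j=1}^N \omega_j(s_j). \]
\item Suppose that at most one $\mu_j$ is not a trace. Then $P$ is stable if and only if $\omega_j(0) = 0$ for every $j$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $g_j = \rho_j^{1/2}(s_j + \rho_j)^{-1/2}$. These are commuting contractions. We set
\begin{equation} \label{eq:Q}
Q = g_1 \dotsm g_N P g_1 \dotsm g_N.
\end{equation}
A telescoping sum and Lemma~\ref{lemma:cut}(b) give
\begin{equation} \label{eq:telescope}
\norm{Q - P} \leq \sum_j \norm{g_j P g_j - P} \leq 4 \sum_j \omega_j(s_j).
\end{equation}
By parts (c) and (a) of the same lemma, $\pi_j Q \leq \pi_j(g_j P g_j) = g_j (\pi_j P) g_j \leq \rho_j$. Finally,
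\[ \omega_j(s_j) \geq \frac{s_j \norm{P}}{s_j + \norm{\pi_j P}} \geq \frac{s_j}{2}. \]
So Lemma~\ref{lemma:fill} applies with $\eta = 4\sum_j \omega_j(s_j)$.

(b) A stable coupling is $j$-stable for every $j$, so the condition is necessary by Theorem~\ref{thm:one-marginal}. For the converse we may assume that $\mu_2, \dotsc, \mu_N$ are traces. Truncating the first variable may now increase the other marginals, so we do it on a finer scale.

Given $\eta \in (0,1)$, choose $s \in (0, \eta]$ with $4\sum_j \omega_j(s) \leq \eta$. Then choose $t \in (0, s/2]$ with $4\omega_1(t) \leq s/2$. Suppose that $\norm{\rho_j - \pi_j P} \leq t$ for all $j$. Define $Q$ by \eqref{eq:Q}, with $s_1 = t$ and $s_2 = \dotsb = s_N = s$. The estimate \eqref{eq:telescope} does not use the trace property, and gives $\norm{Q - P} \leq \eta$.

The element $Q_1 = g_1 P g_1$ satisfies $\pi_1 Q_1 \leq \rho_1$ and $\norm{Q_1 - P} \leq s/2$. Hence $\pi_j Q_1 \leq \rho_j + s$ for $j \geq 2$. Applying Lemma~\ref{lemma:cut}(c) in the variables $2, \dotsc, N$ only, and then Lemma~\ref{lemma:cut}(a), we get
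\[ \pi_1 Q \leq \pi_1 Q_1 \leq \rho_1, \qquad \pi_j Q \leq g_j (\pi_j Q_1) g_j \leq \rho_j \quad (j \geq 2). \]
Lemma~\ref{lemma:fill} provides $P' \in \Pi(\rho_1, \dotsc, \rho_N)$ within distance $K\eta$ of $P$.
\end{proof}

To finish we need the following known facts. Let $J \subseteq \M$ be the ideal of sequences which tend to zero in norm.
\begin{enumerate}[(E1)]
\item The pair $(D,B)$ satisfies \eqref{eq:AB} whenever $D$ or $B$ is exact (\cite{K95}; see \cite[Chapter 9]{BO}, where these statements are the properties $C''$ and $C'$ of exact algebras).
\item $B$ is exact if and only if the kernel of $\M \otimes B \to (\M/J) \otimes B$ equals $J \otimes B$ (\cite{K83}; see also \cite[Section 3.9]{BO}).
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The equivalence follows from Theorems~\ref{thm:small} and \ref{thm:multi-marginal}(b). Minimal tensor products of exact algebras are exact. So, if at most one factor is not exact, then for each $j$ one of $A_j$ and $\hat A_j$ is exact, and (ii) follows from (E1).
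\end{proof}

\begin{remark} \label{remark:sub}
The minimal tensor product respects inclusions. Hence the functions $\omega_j$ of a coupling do not change if each $A_j$ is embedded unitally in a larger algebra whose state extends $\mu_j$. Every $\mathrm{II}_1$ factor contains in this way any algebra $\prod_{n \geq 1} M_{d_n}$ with the trace $\sum_n 2^{-n}\tr_{d_n}$. It suffices to split the identity into projections of trace $2^{-n}$ and to embed $M_{d_n}$ unitally in the $n$-th corner.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) If $B$ is exact, every coupling is stable by Theorem~\ref{thm:main}, hence $1$-stable. If $B$ is not exact, (E2) gives $y \notin J \otimes B$ in the kernel of $\M \otimes B \to (\M/J) \otimes B$. After scaling, $P = y^*y$ is a coupling with the same two properties. Slice maps commute with the quotient map, so $a = \pi_1 P \in J$. Then $P - R_s P = a(s+a)^{-1} P$ lies in $J \otimes B$, and
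\[ \omega_1(s) \geq \operatorname{dist}(P, J \otimes B) > 0 \qquad \text{for all } s > 0. \]
By Remark~\ref{remark:sub} and Theorem~\ref{thm:one-marginal}, $P$ is not $1$-stable in $A_1 \otimes B$.

(b) By Theorems~\ref{thm:small} and \ref{thm:one-marginal}, every coupling is $2$-stable if and only if $(B, A_1)$ satisfies \eqref{eq:AB}. For a finite-dimensional subspace $E \subseteq A_1$, the weak$^*$ closure of $B \otimes E$ in $(B \otimes A_1)^{**}$ is isometrically $(B \otimes E)^{**}$. Thus \eqref{eq:AB} says that $(B \otimes E)^{**} = B^{**} \otimes E$ isometrically for all such $E$. This identity depends only on the operator space structure of $E$.

Every finite-dimensional operator space embeds completely isometrically in $B(\ell^2)$. Taking the compressions to the first $n$ coordinates, for all $n$, it embeds completely isometrically in $\M \subseteq A_1$. So the condition is the local reflexivity of $B$.
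\end{proof}

Lemma~\ref{lemma:lusin} also has a consequence which does not involve states.

\begin{corollary} \label{cor:slice}
A pair $(D,B)$ of unital $C^*$-algebras satisfies \eqref{eq:AB} if and only if, for every closed left ideal $L \subseteq D$,
\[ \{ y \in D \otimes B : (\id \otimes \beta) y \in L \text{ for all } \beta \in B^* \} = \overline{L \odot B}. \]
\end{corollary}

\begin{proof}
The inclusion $\supseteq$ always holds. Assume \eqref{eq:AB}, and let all the slices of $y$ lie in $L$. The weak$^*$ closure of $L$ is $D^{**}(1-q)$ for some projection $q$. All the slices of $\Lambda(yq)$ vanish, so $yq = 0$. If $l_\lambda \in L$ converges weak$^*$ to $1 - q$, then $y l_\lambda \in \overline{L \odot B}$ converges weakly to $y$. Hence $y \in \overline{L \odot B}$.

If \eqref{eq:AB} fails, take $y$ and $q$ as in \eqref{eq:witness} and let $L = \{x \in D : xq = 0\}$. The slices of $y$ lie in $L$. However, $vq = 0$ in $W$ for every $v \in \overline{L \odot B}$, while $yq \neq 0$.
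\end{proof}

\section{Remarks on Theorem \ref{thm:main}} \label{section:remarks}

We now prove the three complements announced in the Introduction.

\subsection*{A. An explicit unstable coupling}

In \cite{BR}, a discontinuous unstable coupling is made of bumps of equal height whose marginals tend to zero. A spectral gap allows the same picture to occur inside the minimal tensor product. The projection below is the one used by Wassermann \cite{Was}.

The group $\Gamma = SL_3(\mathbb Z)$ is infinite and residually finite. Hence it has pairwise inequivalent irreducible unitary representations $u_n$, $n \geq 1$, of finite dimensions $d_n$. Let $u = \bigoplus_n u_n$, and let $A_1 = A_2 = \prod_n M_{d_n}$ with the trace $\sum_n 2^{-n} \tr_{d_n}$. For a finite symmetric generating set $S \subseteq \Gamma$, consider
\[ h = \frac{1}{\abs{S}} \sum_{g \in S} u(g) \otimes \overline{u(g)} \in A_1 \otimes A_2. \]
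Since $\Gamma$ has property (T), the point $1$ is isolated in the spectrum of $h$. So the projection $p$ onto the invariant vectors of $u \otimes \bar u$ belongs to $A_1 \otimes A_2$. By Schur's lemma, its range is spanned by the vectors $\sum_{i} e_i \otimes e_i \in \mathbb C^{d_n} \otimes \mathbb C^{d_n}$, one for each $n$. Therefore
\[ \pi_1 p = \big( 2^{-n} d_n^{-2} \, 1_{d_n} \big)_{n \geq 1}. \]
These scalars tend to zero, so the coupling $P = p/\mu(p)$ has $\omega_1(s) = \norm{P}$ for all $s > 0$. By Theorem~\ref{thm:one-marginal} it is not even $1$-stable. By Remark~\ref{remark:sub}, it remains unstable in the minimal tensor product of any two $\mathrm{II}_1$ factors.

\subsection*{B. Two non-tracial states cannot be allowed}

Let $A_1 = A_2$ be the algebra generated by the identity and the compact operators on $\ell^2$. It is nuclear, so condition (ii) of Theorem~\ref{thm:main} holds. We construct faithful states for which a coupling of rank one is unstable. The idea comes from the biorthogonal system of Larson and Wogen \cite{LW}. We write $\xi\xi^*$ for the rank-one operator associated with a vector $\xi$.

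Consider the infinite matrices $S = \operatorname{diag}(2^{-n})_{n \geq 1}$ and $T$, where
\[ T_{mn} = \begin{cases} 4^{\max(m,n)} & \text{if $m$ is odd and } \abs{m - n} = 1, \\ 0 & \text{otherwise.} \end{cases} \]
By parity, $T \Delta T = 0$ for every diagonal matrix $\Delta$. In particular $1 + T$ and $1 - T$ are inverse to each other. Let $f_m$ be the $m$-th row of $1 + T$, let $v_n$ be the $n$-th column of $1 - T$, and let $f_n' = S^{-1} v_n$. Then $\langle f_m, v_n \rangle = \delta_{mn}$, and each of the families $(f_m)$ and $(f'_n)$ spans the finitely supported sequences.

Put $\alpha_1 = 1$ and $\alpha_l = \frac12 16^{-2l-4} \alpha_{l-1}$ for $l \geq 2$. The norms of $f_n$ and $f_n'$ grow at most exponentially. So, for suitable constants $\kappa_1, \kappa_2 > 0$,
\[ \mu_1(x) = \kappa_1 \sum_m \alpha_m \langle f_m, x f_m \rangle, \qquad \mu_2(x) = \kappa_2 \sum_n \alpha_n \langle f'_n, x f'_n \rangle \]
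are faithful states. To a vector $\phi = \sum_{m,n} \Phi_{mn} e_m \otimes e_n$ we associate the matrix
\begin{equation} \label{eq:Y}
Y = \big( \langle f_m \otimes f_n', \phi \rangle \big)_{m,n} = (1 + T) \Phi S^{-1} (1 - T).
\end{equation}
It satisfies
\begin{equation} \label{eq:rows}
\langle f_m, \pi_1(\phi\phi^*) f_m \rangle = \kappa_2 \sum_n \alpha_n \abs{Y_{mn}}^2, \qquad \langle f'_n, \pi_2(\phi\phi^*) f'_n \rangle = \kappa_1 \sum_m \alpha_m \abs{Y_{mn}}^2.
\end{equation}

The vector $\psi = \sum_n 2^{-n} e_n \otimes e_n$ has $\norm{\psi} < 1$, and its matrix $Y$ is the identity. Let $P = c\,\psi\psi^*$, with $c$ chosen so that $\mu(P) = 1$. Then
\[ \pi_1 P = c \kappa_2 \sum_n \alpha_n v_n v_n^*. \]
Let $\rho^M$ be the $M$-th partial sum of this series, normalized to be a marginal. We have $\rho^M \to \pi_1 P$ in norm, $\rho^M \leq 2\pi_1 P$ for large $M$, and $\rho^M f_m = 0$ for $m > M$.

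Suppose that $P$ is stable. Then there are $P_M \in \Pi(\rho^M, \pi_2 P)$ with $P_M \to P$. The vectors
\[ \phi_M = \frac{P_M \psi}{\sqrt{c \langle \psi, P_M \psi \rangle}} \]
converge to $\psi$, and $c\,\phi_M \phi_M^* \leq P_M$ by the Cauchy--Schwarz inequality. Fix $M$ so large that $\norm{\phi_M} \leq 1$ and $\rho^M \leq 2\pi_1 P$. Let $\Phi$ and $Y$ be the matrices of $\phi_M$. By \eqref{eq:rows}, $Y_{mn} = 0$ for $m > M$, and
\[ \alpha_n \abs{Y_{mn}}^2 \leq 2\alpha_m, \qquad \alpha_m \abs{Y_{mn}}^2 \leq \alpha_n. \]
Using the first inequality for $m > n$ and the second for $m < n$, we find
\begin{equation} \label{eq:offdiag}
\abs{Y_{mn}} \leq 16^{-\max(m,n) - 2} \qquad (m \neq n).
\end{equation}

Write $Y = \Delta + Z$, where $\Delta = \operatorname{diag}(\lambda_n)$ and $Z$ has zero diagonal. Inverting \eqref{eq:Y} gives
\[ \Phi S^{-1} = \Delta + \Delta T - T\Delta + (1 - T) Z (1 + T). \]
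An entry of the last matrix is a sum of at most nine terms of modulus at most $4^{m'+1} \abs{Z_{m'n'}} 4^{n'+1}$. By \eqref{eq:offdiag}, it has modulus less than $1$. Consider the entry $(m,n)$ with $m$ odd and $\{m,n\} = \{k,k+1\}$. Since $\abs{\Phi_{mn}} \leq 1$, we obtain
\[ 4^{k+1} \abs{\lambda_k - \lambda_{k+1}} \leq 2^{k+1} + 1 \qquad (k \geq 1). \]
As $\lambda_k = 0$ for $k > M$, it follows that
\[ \abs{\langle f_1 \otimes f_1', \phi_M \rangle} = \abs{\lambda_1} \leq \sum_{k \geq 1} \big( 2^{-k-1} + 4^{-k-1} \big) = \frac{7}{12}. \]
This contradicts $\langle f_1 \otimes f_1', \phi_M \rangle \to \langle f_1 \otimes f_1', \psi \rangle = 1$. Thus $P$ is not stable, although it is $1$-stable and $2$-stable by Theorems~\ref{thm:small} and \ref{thm:one-marginal}.

\subsection*{C. The sharp threshold for Lipschitz couplings}

Given a real antisymmetric matrix $\theta$, the noncommutative torus $C(\T^d_\theta)$ is the universal $C^*$-algebra generated by unitaries $U_1, \dotsc, U_d$ with $U_k U_l = e^{2\pi i \theta_{kl}} U_l U_k$. The group $\T^d = \mathbb R^d / \mathbb Z^d$ acts on it by $\gamma_t(U_k) = e^{2\pi i t_k} U_k$, and averaging over this action gives a faithful trace. For $\theta = 0$ this is $C(\T^d)$ with the Lebesgue measure.

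Let $A_j = M_{n_j} \otimes C(\T^{d_j}_{\theta_j})$ with the product trace, where $d_j \geq 1$. Put $n = n_1 \dotsm n_N$ and $\hat d_j = \sum_{k \neq j} d_k$. Following \cite{Rieffel}, we say that $P$ is $L$-Lipschitz if $\norm{\gamma_t(P) - P} \leq L \abs{t}_\infty$ for all $t \in \mathbb R^{d_1 + \dotsb + d_N}$.

\begin{prop} \label{prop:lip}
Let $P$ be an $L$-Lipschitz coupling and $0 < \eps \leq 1$. If $\rho_1, \dotsc, \rho_N$ are marginals with $\norm{\rho_j - \pi_j P} \leq \eps^{\hat d_j + 2}$ for every $j$, there is $P' \in \Pi(\rho_1, \dotsc, \rho_N)$ with
\[ \norm{P - P'} \leq 4KN \big( L + n \norm{P}^{1/2} \big) \eps. \]
\end{prop}

\begin{proof}
Fix $j$, and let $d = \hat d_j$ and $s = \eps^{d+2}$. Let $\T^d$ act on the factors other than $A_j$. Denote by $P_\eps$ the average of $\gamma_t(P)$ over $[0,\eps]^d$, and by $\bar P$ the average over $\T^d$. Then
\[ \norm{P - P_\eps} \leq L\eps, \qquad \norm{P_\eps} \leq \norm{P}, \qquad 0 \leq P_\eps \leq \eps^{-d} \bar P. \]
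The element $\bar P$ lies in $A_j \otimes M_m$, where $m = n/n_j$. Its average under conjugation by the $m^2$ Weyl unitaries of $M_m$ is $a = \pi_j P$. One of these unitaries is the identity, so $\bar P \leq n^2 a$.

It follows that $P_\eps^2 \leq \norm{P} n^2 \eps^{-d} a$. Since $R_s a R_s \leq s$, we get $\norm{R_s P_\eps}^2 \leq \norm{P} n^2 \eps^2$. Hence $\omega_j(s) \leq (L + n\norm{P}^{1/2})\eps$, and Theorem~\ref{thm:multi-marginal}(a) applies.
\end{proof}

The constant does not depend on the matrices $\theta_j$. We show that the exponent cannot be lowered if the constant is to depend only on the dimensions and on bounds for $L$ and $\norm{P}$.

Take all $\theta_j = 0$, $n_1 = 2$ and $n_2 = \dotsb = n_N = 1$. Let $d = \hat d_1$, and let $y \in \T^d$ collect the variables of the last $N-1$ factors. For $0 < \eps \leq \frac14$ and $y_0 = (\frac12, 0, \dotsc, 0)$, set
\[ w(y) = (\eps - \abs{y}_\infty)_+ - (\eps - \abs{y - y_0}_\infty)_+, \qquad \beta = \int_{\T^d} w^2 \, dy \leq 2^{d+1} \eps^{d+2}, \]
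where distances are taken in $\T^d$. The couplings
\[ P = \frac{2}{1 + \beta} \begin{pmatrix} 1 & w(y) \\ w(y) & w(y)^2 \end{pmatrix} \]
have norms and Lipschitz constants bounded independently of $\eps$. Since $w$ has mean zero, $\pi_1 P = \frac{2}{1+\beta} \operatorname{diag}(1, \beta)$. So the marginal $\rho_1 = \operatorname{diag}(2,0)$ satisfies
\[ \norm{\rho_1 - \pi_1 P} \leq 2\beta \leq (2\eps)^{d+2}. \]
If $P'$ is a coupling with $\pi_1 P' = \rho_1$, its lower right entry vanishes identically. By positivity, so do its off-diagonal entries. Therefore
\[ \norm{P - P'} \geq \frac{2 w(0)}{1 + \beta} \geq \eps. \]
For $N$ one-dimensional factors, the optimal threshold for matrix-valued couplings thus has order $\eps^{N+1}$, against the order $\eps^N$ found in \cite{BR} for scalar ones.

\end{document}
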